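# Converse Theorems for Right Bregman Strongly Nonexpansive Mappings in Superreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a compact self-mapping of a bounded, closed, and convex subset of a superreflexive Banach space. We prove that all Mann mean value sequences of $T$ with vanishing errors converge if and only if $T$ has a single fixed point and is right Bregman strongly nonexpansive for some admissible convex function. A version with linear conservation laws allows nonconvex fixed point sets. For real analytic self-mappings of $\mathbb R^d$, we characterize right Bregman strong nonexpansiveness, with no assumption on the fixed point set, by a convergence property together with an a priori bound. As applications, we determine which continuous vector fields have a strict convex Lyapunov function on a compact convex subset of $\mathbb R^d$, and which continuous retractions of $\mathbb R^d$ onto manifolds without boundary are right Bregman strongly nonexpansive.

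## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed, and convex. The *Bregman distance* [1] of a Gâteaux differentiable convex function $f:E\to\mathbb R$ is

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{1}$$

We say that $f$ is *totally convex on bounded sets* if $\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0$ for every bounded set $B$ and every $t>0$. It is *cofinite* if its Fenchel conjugate is finite everywhere. This holds if $f$ is *supercoercive*, that is, if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

We call $f$ *admissible* if it is cofinite and, on bounded sets, bounded, uniformly Fréchet differentiable, and totally convex.

*Remark 1.* An admissible function is uniformly convex on bounded sets [2], so it can exist only if $E$ is superreflexive [3]. We therefore assume from now on that $E$ is superreflexive. On $\mathbb R^d$, the admissible functions are the differentiable, strictly convex, supercoercive ones, and their gradients are homeomorphisms of $\mathbb R^d$ (see [4], Section 26).

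Let $T:C\to C$ have fixed point set $F(T)$. Let $\widehat F(T)$ consist of the weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. We say that $T$ is *right Bregman strongly nonexpansive for $f$* (see [5, 6]) if $\widehat F(T)=F(T)\ne\emptyset$ and, for every $p\in F(T)$,

(i) the inequality

$$D_f(Tx,p)\le D_f(x,p) \tag{2}$$

holds for all $x\in C$;

(ii) for every bounded sequence $\{x_n\}\subset C$,

$$D_f(x_n,p)-D_f(Tx_n,p)\to0\quad\Longrightarrow\quad D_f(x_n,Tx_n)\to0. \tag{3}$$

Exchanging the two arguments of $D_f$ gives the *left* class, studied by Reich and Sabach [7].

Martín-Márquez, Reich, and Sabach [5, 6] developed the right class and studied the Picard iteration for it. Zegeye and Shahzad [8] then gave a strong convergence theorem, with $f$ admissible, for the Halpern scheme

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad \alpha_n\to0,\quad\sum_n\alpha_n=\infty. \tag{4}$$

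Unlike the algorithms of [7], the scheme (4) does not contain $f$. The function serves only to certify convergence, and any admissible function will do. This leads to the following question: *which mappings are right Bregman strongly nonexpansive for some admissible function, and can this be read from their iterations?*

Convergence of (4) is not enough (Example 11). The appropriate test turns out to be the original mean value process of Mann [9], with errors. Let $(a_{nk})_{k\le n}$ be a triangular matrix with $a_{nk}\ge0$, $\sum_ka_{nk}=1$, and $\lim_na_{nk}=0$ for each $k$. We call $\{x_n\}\subset C$ a *Mann sequence* of $T$ if, for such a matrix,

$$v_n=\sum_{k=1}^na_{nk}x_k,\qquad\|x_{n+1}-Tv_n\|\to0. \tag{5}$$

Picard sequences and bounded Halpern sequences are examples. Sufficient conditions for the convergence of mean value iterations, under assumptions of nonexpansive type, can be found in [10].

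Converse theorems are classical in two neighboring settings. Bessaga [11] and Meyers [12] constructed metrics that turn a given mapping into a contraction, and converse Lyapunov theorems are surveyed in [13]. These constructions do not give convex functions, whereas $D_f(\cdot,p)$ is convex. Convex Lyapunov functions are known to exist for asymptotically stable linear inclusions [14]. For nonlinear systems, their existence has been used as a sufficient condition for robust stability [15], and necessary conditions for it appear in [16]. The closest results known to us concern the representation of finitely many comparisons by a concave utility function [17, 18].

Our purpose is to answer the question above in three settings.

(a) For compact mappings of bounded sets, convergence of all Mann sequences that respect the linear conservation laws of $T$ is equivalent to right Bregman strong nonexpansiveness for a function compatible with those laws (Theorem 9). One fixed matrix suffices as a test.

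(b) For uniformly continuous mappings of bounded sets, we characterize those that contract some Bregman distance to a fixed point (Theorem 12).

(c) For continuous self-mappings of $\mathbb R^d$ that are real analytic, or whose fixed point set is a manifold without boundary, we characterize the whole class (Theorem 13 and Corollary 14).

We do not characterize the class for all continuous mappings. Remark 20 says what is left out.

## 2. Preliminaries

The notions above do not change under an equivalent renorming. We may thus assume that the norm is uniformly convex and uniformly smooth (see [19], Chapter IV). On $\mathbb R^d$ we use the Euclidean norm. We write $B_\rho$ for the closed ball of radius $\rho$ about $0$, $d(x,K)$ for the distance from $x$ to $K$, and $a^+=\max\{a,0\}$. A mapping is *compact* if it is continuous and its range is relatively compact.

Given $T:C\to C$, let $N$ be a closed linear subspace such that

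$$x-Tx\in N\qquad\text{for all }x\in C, \tag{6}$$

and let $\pi:E\to E/N$ be the quotient mapping. The functionals in $N^\perp$ are conserved by $T$. The choice $N=E$ is always allowed. The sets $C\cap(z+N)$, $z\in C$, are called *slices*, and each of them is invariant under $T$.

A nonempty compact convex set $K\subset C$ is *recurrent* if

$$K\subset\overline{\operatorname{co}}\,T(K). \tag{7}$$

Sets of this kind are familiar from the theory of condensing operators [20]. The segment joining two fixed points is recurrent.

Let $\mathcal S$ be the cone of convex differentiable functions on $E$ whose gradients are uniformly continuous on bounded sets. When $E=\mathbb R^d$, we also require them to be of class $C^\infty$. Let $\mathcal S_+$ consist of the members of $\mathcal S$ that are supercoercive and totally convex on bounded sets. These are admissible. The squared norms of $E$ and $E/N$ belong to the respective classes $\mathcal S_+$ (see [21], Sections 3.5–3.7).

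Fix a convex $C^\infty$ function $\theta:\mathbb R\to\mathbb R$ with $\theta=0$ on $(-\infty,0]$, $\theta'>0$ on $(0,\infty)$, and $\theta'=1$ on $[1,\infty)$. As in [22], we glue convex functions with a smooth maximum, here

$$m(a,b)=b+\theta(a-b).$$

The function $m$ is convex and nondecreasing in each variable, and it increases strictly when both variables do. Moreover, $m(a,b)\ge\max\{a-1,b\}$. It equals $b$ when $a\le b$ and does not depend on $b$ when $a\ge b+1$.

For $\kappa\in(0,1)$ we have $\theta(\kappa t)\le\kappa\theta(t)$, and therefore

$$a'\le\kappa a^+,\quad b\ge0\quad\Longrightarrow\quad\theta(a'-b)\le\kappa\,\theta(a-b). \tag{8}$$

We need the following lemmas.

**Lemma 2** (see [23]). *Let $Z\subset\mathbb R^d$ be the zero set of a real analytic function. Then the local Euler characteristic $\chi(Z,Z\setminus\{z\})$ is odd at every $z\in Z$.*

**Lemma 3.** *Let $U:E\to\mathbb R$ be convex and Lipschitz, let $X\subset E$ be bounded, and let $\delta>0$. There is $V\in\mathcal S_+$ with $V\ge U-\delta$ on $E$ and $V\le U+\delta$ on $X$.*

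*Proof.* Let $L$ be a Lipschitz constant of $U$. The Moreau envelope

$$U_\lambda(x)=\inf_y\Big\{U(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}$$

is convex and satisfies $U-\lambda L^2/2\le U_\lambda\le U$. The infimum is attained at a point $y$ with $\|x-y\|\le2\lambda L$. Using this same $y$ at $x\pm h$, we get from the uniform smoothness of the norm that

$$U_\lambda(x+h)+U_\lambda(x-h)-2U_\lambda(x)=o(\|h\|)$$

uniformly in $x$. Hence $\nabla U_\lambda$ exists and is uniformly continuous. Take $V=U_\lambda+c\|\cdot\|^2$ with $\lambda,c>0$ small. On $\mathbb R^d$, use a mollification of $U$ in place of $U_\lambda$. □

**Lemma 4.** *Let $V_k\in\mathcal S_+$ for $k\ge1$, and let $0\le P_k\in\mathcal S$ for $k\ge0$. There are $c_k>0$ such that*

$$f=P_0+\sum_{k\ge1}c_k\,m(V_k,P_k),\qquad\psi=P_0+\sum_{k\ge1}c_kP_k \tag{9}$$

*belong to $\mathcal S$ and $f$ is supercoercive. If $f\notin\mathcal S_+$, there are bounded sequences $\{x_n\}$, $\{x_n'\}$ such that $\|x_n-x_n'\|$ is a positive constant, $D_{P_0}(x_n',x_n)\to0$, and both sequences satisfy*

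$$\limsup_{n\to\infty}\,(V_k-P_k)(x_n)\le0\qquad\text{for every }k\ge1. \tag{10}$$

*Proof.* Choose $c_k$ so that the $k$th terms of both series and their gradients are bounded by $2^{-k}$ on $B_k$. On $\mathbb R^d$, require this of all derivatives of order at most $k$. Then $f,\psi\in\mathcal S$ and $f\ge c_1(V_1-1)$.

Suppose that $f\notin\mathcal S_+$. Then $D_f(y_n,x_n)\to0$ for a bounded sequence $\{x_n\}$ and points $y_n$ with $\|y_n-x_n\|=t>0$. Put $x_n'=(x_n+y_n)/2$. In the identity

$$D_f(y_n,x_n)=D_f(y_n,x_n')+D_f(x_n',x_n)+\langle\nabla f(x_n')-\nabla f(x_n),x_n'-x_n\rangle$$

all terms are nonnegative, so all tend to $0$. Since $D_{P_0}\le D_f$, we get $D_{P_0}(x_n',x_n)\to0$.

The convexity of $m$ and of $P_k$ gives

$$D_f(y,x)\ge c_k\,\theta'\big(V_k(x)-P_k(x)\big)\,D_{V_k}(y,x).$$

For fixed $k$, both $D_{V_k}(y_n,x_n)$ and $D_{V_k}(y_n,x_n')$ stay away from $0$. This proves (10) for both sequences. □

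We next define the test matrix $A_*$. Split the positive integers into consecutive finite blocks $I_1=\{1\},I_2,\dots$, with $I_{j+1}$ labelled by the set $(I_j)^j\times\{1,\dots,j+1\}$. If $n+1\in I_{j+1}$ has label $((k_1,\dots,k_j),i)$, let the $n$th row of $A_*$ be given by

$$v_n=\frac{x_{k_1}+\dots+x_{k_j}}{j}.$$

Each column has finitely many nonzero entries, so $A_*$ is allowed in (5). It does not depend on $E$, $C$, or $T$.

**Lemma 5.** *Let $T:C\to C$ be continuous.*

(i) *The closed convex hull of the cluster points of a relatively compact Mann sequence is recurrent.*

(ii) *Let $K$ be a recurrent subset of a slice. Then that slice contains a Mann sequence with matrix $A_*$ that clusters at every point of $T(K)$. For a suitable other matrix, there is such a sequence inside $T(K)$.*

*Proof.* (i) Let $K$ be this hull, which is compact. We have $d(x_n,K)\to0$, and hence

$$d(v_n,K)\le\sum_ka_{nk}\,d(x_k,K)\to0.$$

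If $x_{n_j+1}\to x$, a subsequence of $\{v_{n_j}\}$ converges to some $v\in K$, and (5) gives $x=Tv$. So every cluster point belongs to $T(K)$, which proves (7).

(ii) Choose $y_i\in K$ so that the points $z_i=Ty_i$ are dense in $T(K)$. Let $M_j$ be the set of averages of $j$-tuples from $\{z_1,\dots,z_j\}$. Rounding weights shows that $d(y,M_j)\to0$ for each $y\in\operatorname{co}\{z_i:i\ge1\}$. These distance functions are $1$-Lipschitz, so (7) and compactness give

$$\varepsilon_j:=\max_{y\in K}d(y,M_j)\to0.$$

Put $x_1=z_1$, and suppose that $z_1,\dots,z_j$ occur among the terms indexed by $I_j$. For each $i\le j+1$, choose a $j$-tuple of these terms whose average is within $\varepsilon_j$ of $y_i$. Let the term labelled by this tuple and $i$ be $z_i$. For all other $n+1\in I_{j+1}$, put $x_{n+1}=Tv_n$.

Since $T$ is continuous and $K$ is compact, (5) holds. The sequence stays in the slice and takes each value $z_i$ infinitely often. Keeping only the terms that were set equal to some $z_i$ gives the second sequence. □

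The next lemma converts nested convex sets into a convex function. Its rapidly varying weights are in the spirit of the finite constructions in [17, 18] and of the interpolation of nested convex sets in [24].

**Lemma 6.** *Let $T:X\to E$, $\eta>0$, $\kappa\in(0,1)$, and $n\ge1$. Let $K_0\supset\dots\supset K_n$ be nonempty bounded convex sets such that $X\cup T(X)\subset K_0$ and*

$$x\in X,\quad d(x,K_j)\le\eta\quad\Longrightarrow\quad Tx\in K_{j+1}\qquad(0\le j<n). \tag{11}$$

*There is $V\in\mathcal S_+$ such that $V\le0$ on $K_n$, $V(x)\ge\eta/4$ whenever $d(x,K_n)\ge\eta$, and*

$$V(Tx)\le\kappa V(x)^+\qquad\text{for all }x\in X. \tag{12}$$

*Proof.* Put $D=\operatorname{diam}K_0$, $M=2+4D/(\kappa\eta)$, and

$$U=\sum_{j=1}^nM^{n-j}d(\cdot,K_j).$$

Lemma 3, applied to $U-\eta/2$, gives $V\in\mathcal S_+$ with $V\ge U-3\eta/4$ on $E$ and $V\le U$ on $K_0$. The first two assertions follow. To prove (12), let $x\in X$. We distinguish two cases.

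*Case 1.* Suppose that $d(x,K_j)\le\eta$ for all $j$. Then $Tx\in K_n$, so $V(Tx)\le0$.

*Case 2.* Otherwise, let $j\ge1$ be the least index with $d(x,K_j)>\eta$. Then $V(x)\ge M^{n-j}\eta/4$, and $Tx\in K_j$ by (11). Hence

$$V(Tx)\le D\sum_{i>j}M^{n-i}\le\frac{DM^{n-j}}{M-1}\le\kappa V(x).\qquad\square$$

**Lemma 7.** *Let $Z\subset E$ be nonempty and compact. Let $X_1\supset X_2\supset\cdots$ be bounded closed sets, possibly empty, with intersection $X_\infty$, and let $T:X_1\to E$ be compact. There is a compact convex set $K$ such that*

$$Z\subset K\subset\overline{\operatorname{co}}\big(Z\cup T(K\cap X_\infty)\big) \tag{13}$$

*and the following holds. For every $\varepsilon>0$ and $\kappa\in(0,1)$, there are $n$ and $V\in\mathcal S_+$ such that $V\le0$ on $Z$, $V(x)>0$ whenever $d(x,K)\ge\varepsilon$, and $V(Tx)\le\kappa V(x)^+$ on $X_n$.*

*Proof.* For $n\ge1$, put $K_0^n=\overline{\operatorname{co}}(Z\cup X_1\cup T(X_1))$ and

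$$K_{j+1}^n=\overline{\operatorname{co}}\Big(Z\cup T\{x\in X_n:d(x,K_j^n)\le1/n\}\Big).$$

By induction, these sets decrease in both $j$ and $n$. They are compact for $j\ge1$. Let $K=\bigcap_nK_n^n$, which contains $Z$.

Suppose that $w\in E^*$ and $\max_Kw>\max_Zw$. Since $K\subset K_{n+1}^n$, there are $x_n\in X_n$ with

$$d(x_n,K_n^n)\le\frac1n,\qquad\langle w,Tx_n\rangle\ge\max_Kw-\frac1n.$$

A subsequence converges to some $x\in K\cap X_\infty$, and $\langle w,Tx\rangle\ge\max_Kw$. The separation theorem now gives (13).

Finally, choose $n\ge2/\varepsilon$ so large that $K_n^n\subset K+B_{\varepsilon/2}$. Apply Lemma 6 to $X_n$ and $K_0^n\supset\dots\supset K_n^n$, with $\eta=1/n$. □

The last lemma is the main construction. Its hypothesis concerns each slice separately, while the resulting function is convex on the whole space.

**Lemma 8.** *Let $T:C\to C$ be continuous and satisfy (6). Suppose that each slice contains a fixed point and that each recurrent subset of a slice is a singleton. Let $X\subset C$ be nonempty, bounded, and closed, with $T(X)$ relatively compact, and let $\kappa\in(0,1)$. Then there is $f=g+\psi\in\mathcal S_+$ such that*

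(i) *$\psi\in\mathcal S$ is constant on each coset of $N$;*

(ii) *$g\ge0$ on $E$, and $g(Tx)\le\kappa g(x)$ for all $x\in X$;*

(iii) *every sequence with $g(x_n)\to0$ is relatively compact and has all its cluster points in $F(T)$.*

*In particular, $f(Tx)<f(x)$ for all $x\in X\setminus F(T)$.*

*Proof.* Each slice contains exactly one fixed point, since the segment joining two would be recurrent. Put $Y=\overline{\operatorname{co}}\,T(X)$, a compact subset of $C$.

Fix $z\in Y\setminus F(T)$, and let $p$ be the fixed point in its slice. Apply Lemma 7 with

$$Z=\{p\},\qquad X_n=\{x\in X:\|\pi(x-z)\|\le1/n\}.$$

By (13), the set $K$ lies in the slice of $z$. It is recurrent, because $Tp=p\in K$. Thus $K=\{p\}$. Taking $\varepsilon=\|z-p\|$, we obtain $n$ and $V\in\mathcal S_+$ with $V(z)>0$ and $V(Tx)\le\kappa V(x)^+$ on $X_n$.

Put $P(x)=M\|\pi(x-z)\|^2$, where $M\ge n^2\max_YV$. Then $V(z)>P(z)$, and

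$$\theta\big(V(Tx)-P(Tx)\big)\le\kappa\,\theta\big(V(x)-P(x)\big)\qquad\text{for all }x\in X. \tag{14}$$

Indeed, $P\circ T=P$, so (8) applies on $X_n$. On $X\setminus X_n$ the left side vanishes by the choice of $M$.

As $z$ varies, the open sets $\{V>P\}$ cover $Y\setminus F(T)$. Select countably many pairs $(V,P)$ that still cover it. For each $l\ge1$, add a pair $(V,0)$ given by Lemma 3, with $V\le0$ on $Y$ and $V\ge d(\cdot,Y)-2/l$ on $E$. These pairs also satisfy (14). Enumerate all the pairs as $(V_k,P_k)$.

Any sequence satisfying (10) is relatively compact and has its cluster points in $Y\cap F(T)$. To see this, note that the added pairs give $d(x_n,Y)\to0$, while the selected pairs exclude cluster points in $Y\setminus F(T)$.

Define $f$ and $\psi$ by (9), with $P_0(x)=\|\pi x\|^2$. Then

$$g=f-\psi=\sum_kc_k\,\theta(V_k-P_k).$$

Assertion (i) is clear, and (ii) follows from (14). If $g(x_n)\to0$, then (10) holds, which proves (iii).

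Suppose that $f\notin\mathcal S_+$, and take the sequences provided by Lemma 4. Along a subsequence they converge to distinct fixed points $x,x'$. Since $D_{P_0}(x',x)=0$ and the squared norm of $E/N$ is strictly convex, we have $\pi x=\pi x'$. So one slice contains two fixed points, a contradiction. □

## 3. Main Results

**Theorem 9.** *Let $C$ be a nonempty, bounded, closed, and convex subset of a superreflexive Banach space $E$. Let $T:C\to C$ be compact, and let $N$ be a closed subspace satisfying (6). The following are equivalent:*

(i) *every Mann sequence contained in a slice converges strongly;*

(ii) *every Mann sequence with matrix $A_*$ contained in a slice converges strongly;*

(iii) *every recurrent subset of a slice is a singleton;*

(iv) *$T$ is right Bregman strongly nonexpansive for some admissible $f$ with $\nabla f(F(T))\subset N^\perp$.*

*In this case, the slice of $x$ contains exactly one fixed point $Qx$. For any prescribed $\kappa\in(0,1)$, the function in* (iv) *can be chosen so that*

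$$D_f(Tx,Qx)\le\kappa\,D_f(x,Qx)\qquad\text{for all }x\in C. \tag{15}$$

*If $E=\mathbb R^d$, it can also be chosen of class $C^\infty$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $K$ be a recurrent subset of a slice. By Lemma 5(ii), $T(K)$ is a singleton, and hence so is $K$. This proves (iii). Since $T$ is compact, every Mann sequence is relatively compact, so (iii) implies (i) by Lemma 5(i).

Assume (iv). For $p\in F(T)$ and $x\in C$, condition (6) gives

$$D_f(x,p)-D_f(Tx,p)=f(x)-f(Tx). \tag{16}$$

Using (2), and (3) for constant sequences, we obtain

$$\begin{gathered}f(Tx)<f(x)\quad\text{for }x\in C\setminus F(T),\\ \text{each }p\in F(T)\text{ is the unique minimizer of }f\text{ on }p+N.\end{gathered} \tag{17}$$

Let $K$ be a recurrent subset of a slice, and let $x_0$ maximize $f\circ T$ on $K$. By (7) and convexity,

$$\max_Kf\le f(Tx_0)\le f(x_0).$$

Equality holds throughout, so $x_0\in F(T)$. Thus $x_0$ is both a maximizer and the unique minimizer of $f$ on $K$. Hence $K=\{x_0\}$, which proves (iii).

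Finally, assume (iii). By Schauder's theorem each slice contains a fixed point, and by (iii) it is unique. Take $f=g+\psi$ from Lemma 8 with $X=C$.

For $p\in F(T)$ we have $0\le g(p)\le\kappa g(p)$. So $g(p)=0$, and $\nabla g(p)=0$ because $g\ge0$ on $E$. Therefore $\nabla f(p)=\nabla\psi(p)\in N^\perp$, and (16) gives

$$D_f(x,p)-D_f(Tx,p)=g(x)-g(Tx)\ge(1-\kappa)g(x).$$

This proves (2). If the left side tends to $0$ along $\{x_n\}$, then by Lemma 8(iii) the sequence is relatively compact and clusters only at fixed points. Continuity now gives (3). Compactness of $T$ gives $\widehat F(T)=F(T)$. Lastly, $D_f(x,Qx)=g(x)$ and $QTx=Qx$, so (15) follows from Lemma 8(ii). □

Subtracting a linear functional from $f$ changes neither $D_f$ nor admissibility. Taking $N=E$, we obtain the following corollary.

**Corollary 10.** *Let $E$, $C$, and $T$ be as in Theorem 9. All Mann sequences of $T$ converge strongly if and only if $T$ has exactly one fixed point and is right Bregman strongly nonexpansive for some admissible function.*

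Mann sequences cannot be replaced here by Picard and Halpern sequences.

*Example 11.* On $C=[0,1]^2$, put

$$\phi(s,t)=\min\{1,\,3t,\,3(s-t)^+\},\qquad T(s,t)=(\phi(s,t),\phi(t,s)).$$

The range of $T$ lies in the coordinate axes, on which $T$ vanishes. So $T^2=0$, and every sequence in $C$ with $\|x_{n+1}-Tx_n\|\to0$ converges to $0$. This includes all sequences (4).

However, $T(2/3,1/3)=(1,0)$ and $T(1/3,2/3)=(0,1)$. The segment from $(1,0)$ to $(0,1)$ is therefore recurrent, and $T$ is not right Bregman strongly nonexpansive for any admissible function.

Without compactness, we have the following Bregman analogue of Meyers' theorem.

**Theorem 12.** *Let $C$ be a nonempty, bounded, closed, and convex subset of a superreflexive Banach space. Let $T:C\to C$ be uniformly continuous, and let $\kappa\in(0,1)$. Put $C_0=C$ and $C_{n+1}=\overline{\operatorname{co}}\,T(C_n)$. Then $\operatorname{diam}C_n\to0$ if and only if there are $p\in C$ and an admissible $f$ such that*

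$$D_f(Tx,p)\le\kappa\,D_f(x,p)\qquad\text{for all }x\in C. \tag{18}$$

*In this case $T$ is right Bregman strongly nonexpansive for $f$, and $F(T)=\{p\}$.*

*Proof.* Assume (18). By convexity, $D_f(\cdot,p)\le\kappa^n\sup_CD_f(\cdot,p)$ on $C_n$. Total convexity then gives $\operatorname{diam}C_n\to0$.

If $D_f(x_n,p)-D_f(Tx_n,p)\to0$, then (18) forces $x_n\to p$ and $Tx_n\to p$, which proves (3). Since $f$ is Lipschitz on $C$, the same conclusion follows from $\|x_n-Tx_n\|\to0$. Hence $\widehat F(T)=F(T)=\{p\}$.

Conversely, assume that $\operatorname{diam}C_n\to0$, so that $\bigcap_nC_n=\{p\}$ for some $p$. For $\eta>0$, put $K_0=C$ and

$$K_{j+1}=\overline{\operatorname{co}}\,T\{x\in C:d(x,K_j)\le\eta\}.$$

These sets decrease and contain $p$. By uniform continuity and induction on $j$, we have $\sup_{x\in K_j}d(x,C_j)\to0$ as $\eta\to0$, for each fixed $j$.

Given $k$, choose first $n$ and then $\eta\le1/(2k)$ so that $K_n\subset p+B_{1/(2k)}$. Lemma 6 gives $V_k\in\mathcal S_+$ satisfying (12) on $C$, with

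$$V_k(p)\le0,\qquad\inf\{V_k(x):\|x-p\|\ge1/k\}>0.$$

Let $f=\sum_kc_k\theta(V_k)$ be given by Lemma 4 with all $P_k=0$. Every sequence satisfying (10) converges to $p$, so $f\in\mathcal S_+$. Since $f\ge0=f(p)$, we have $D_f(\cdot,p)=f$, and (18) follows from (8). □

We now take $C=E=\mathbb R^d$ and

$$N=\operatorname{span}\{x-Tx:x\in\mathbb R^d\},\qquad\Sigma_\rho=\{x:\|\pi x\|\le\rho\}.$$

On an unbounded domain we need an a priori bound of Leray–Schauder type.

**(B)** For each $\rho>0$ there is $\rho'>0$ such that every compact convex set $K\subset\Sigma_\rho$ with $K\subset\overline{\operatorname{co}}(B_\rho\cup T(K))$ lies in $B_{\rho'}$.

Condition (B) involves only $T$. It holds, for instance, if there is $c<1$ such that $\|Tx\|-c\|x\|$ is bounded above on each $\Sigma_\rho$. In the next theorem, no relation between $f$ and $N$ is assumed.

**Theorem 13.** *For a continuous mapping $T:\mathbb R^d\to\mathbb R^d$, the following are equivalent:*

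(i) *$T$ satisfies* (B)*, and every bounded Mann sequence contained in a coset of $N$ converges;*

(ii) *$T$ is right Bregman strongly nonexpansive for some admissible $f$, and $F(T)$ is a topological manifold without boundary.*

*In this case $F(T)$ meets each coset of $N$ exactly once, and $f$ can be chosen of class $C^\infty$.*

*Proof.* We first assume (ii). Put

$$S=\{s\in\mathbb R^d:f(Tx)-f(x)\le\langle s,Tx-x\rangle\text{ for all }x\}.$$

This set is closed and convex, and it contains $\nabla f(F(T))$ by (2). If $s=\nabla f(p)\in S$, then $p$ is the unique minimizer of $f-\langle s,\cdot\rangle$, so $Tp=p$. Hence $\nabla f$ is a homeomorphism of $F(T)$ onto $S$ (compare [5]).

If $s$ were a relative boundary point of $S$, both $S$ and $S\setminus\{s\}$ would be star-shaped about a relative interior point. This would give

$$\chi(S,S\setminus\{s\})=0. \tag{19}$$

On a manifold without boundary the local Euler characteristic is $\pm1$. So $S$ has no relative boundary point, and it is an affine subspace.

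Its defining inequalities show that its direction space is $N^\perp$. After subtracting a linear functional from $f$, we have $S=N^\perp$, and (17) holds. As in Theorem 9, recurrent subsets of cosets are singletons. By Lemma 5(i), bounded Mann sequences in a coset converge.

Let $K$ be as in (B), and put $t=\max_{B_\rho}f$. Suppose that $\max_Kf>t$. Then some $x\in K$ satisfies $f(Tx)\ge\max_Kf$. By (17), $x$ is a fixed point and minimizes $f$ on its coset. That coset meets $B_\rho$, so $f(Tx)=f(x)\le t$, a contradiction. Thus $K$ lies in the bounded set $\{f\le t\}$, and (i) is proved.

Now assume (i). We proceed in four steps.

*Step 1: functions on balls.* By Lemma 5(ii), recurrent subsets of cosets are singletons. Fix $z\in\mathbb R^d$. Condition (B), applied to singletons, bounds all solutions $x\in z+N$ of

$$x=(1-\lambda)z+\lambda Tx,\qquad 0\le\lambda\le1.$$

Schaefer's fixed point theorem therefore gives a fixed point in $z+N$, and it is unique.

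Call $h\in\mathcal S$ *good on $X$* if it is strictly convex and $h(Tx)<h(x)$ on $X\setminus F(T)$. By Lemma 8, every ball has a good function in $\mathcal S_+$.

*Step 2: barriers.* We claim that for each $\rho>0$ there is $R(\rho)>0$ with the following property. For every closed ball $X$, there is a nonnegative $W\in\mathcal S$ such that

$$W=0\text{ on }B_\rho,\qquad W(x)>0\text{ if }\|x\|\ge R(\rho),\qquad W\circ T\le W\text{ on }X. \tag{20}$$

The radius $R(\rho)$ must not depend on $X$, and this is where (B) is used.

Let $\rho'$ correspond to $\rho+1$ in (B), and put $R(\rho)=\rho'+1$. Apply Lemma 7 with $Z=B_{\rho+1}$ and with every $X_n$ equal to $X\cap\Sigma_{\rho+1}$. By (13), the resulting set $K$ lies in $\Sigma_{\rho+1}$, and then (B) gives $K\subset B_{\rho'}$. Let $V$ be the function obtained for $\varepsilon=1$ and $\kappa=1/2$.

Put $P(x)=M\theta(\|\pi x\|^2-\rho^2)$, with $M>0$ so large that $P\ge\max_{T(X)}V$ outside $\Sigma_{\rho+1}$. Let $W=m(V,P)$. The first two properties in (20) are immediate. The third follows from (8) on $X\cap\Sigma_{\rho+1}$. At the other points of $X$ we have $W(Tx)=P(x)\le W(x)$.

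*Step 3: gluing.* Choose $r_1<r_2<\cdots$ tending to infinity, with $r_k\ge R(k)$. Let $h_k\in\mathcal S_+$ be good on $B_{r_k}$, and put $f_1=h_1$.

Suppose that $f_k$ is good on $B_{r_k}$. Take $W$ as in (20) for $\rho=k$ and $X=B_{r_{k+1}}$. Choose $c$ so that $h_{k+1}-c\le f_k$ on $B_k$. Since $W$ is positive on the compact shell $r_k\le\|x\|\le r_{k+1}$, we can choose $L>0$ so that $h=h_{k+1}-c+LW$ satisfies

$$h(x)\ge1+\max_{X\cup T(X)}f_k\qquad\text{for }r_k\le\|x\|\le r_{k+1}. \tag{21}$$

The function $h$ is good on $X$. Put $f_{k+1}=m(h,f_k)$. This function is strictly convex, is at least $f_k$, and equals $f_k$ on $B_k$.

Let $x\in X\setminus F(T)$. If $\|x\|\le r_k$, both $h$ and $f_k$ decrease strictly from $x$ to $Tx$, and hence so does $f_{k+1}$. Otherwise, (21) gives

$$f_{k+1}(x)=m\big(h(x),f_k(Tx)\big)>m\big(h(Tx),f_k(Tx)\big)=f_{k+1}(Tx).$$

Here we used that $m(\cdot,b)$ is strictly increasing on $[b,\infty)$. Thus $f_{k+1}$ is good on $B_{r_{k+1}}$.

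*Step 4: the limit.* The sequence $\{f_k\}$ is eventually constant on each ball. Its limit $f$ is therefore of class $C^\infty$ and good on $\mathbb R^d$. Since $f\ge h_1$, it is admissible.

The minimizer of $f$ on a coset of $N$ must be fixed by $T$, so it is the unique fixed point in that coset. Hence $F(T)=(\nabla f)^{-1}(N^\perp)$, which is homeomorphic to $N^\perp$. Identity (16) now gives (2). If $f(x_n)-f(Tx_n)\to0$ along a bounded sequence, all its cluster points are fixed, which gives (3). Finally, $\widehat F(T)=F(T)$ by continuity. □

For analytic mappings the condition on $F(T)$ is automatic.

**Corollary 14.** *A real analytic mapping $T:\mathbb R^d\to\mathbb R^d$ is right Bregman strongly nonexpansive for some admissible function if and only if it satisfies* (B) *and every bounded Mann sequence contained in a coset of $N$ converges.*

*Proof.* Sufficiency is part of Theorem 13. For necessity, recall from its proof that $F(T)$ is homeomorphic to the closed convex set $S$. That argument did not use the manifold assumption. Since $F(T)$ is the zero set of $\|x-Tx\|^2$, Lemma 2 excludes (19). So $S$ is affine, $F(T)$ is a manifold without boundary, and Theorem 13 applies. □

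*Example 15.* Condition (B) cannot be omitted. Let $T(s,t)=(st,0)$, so that $N=\mathbb R^2$. A recurrent set lies in the first axis, where $T$ vanishes, and hence equals $\{0\}$. So all bounded Mann sequences converge. But

$$(s,2)=\tfrac12T(s,2)+\tfrac12(0,4)\qquad\text{for every }s,$$

and (B) fails.

## 4. Applications

*4.1. Zeroes of Mappings and Convex Lyapunov Functions.* Let $p$ be a zero of a continuous mapping $A$. Our method decides when the equation $\dot x=-Ax$ has a strict convex Lyapunov function. No monotonicity of $A$ is assumed.

**Theorem 16.** *Let $X\subset\mathbb R^d$ be compact and convex, let $A:X\to\mathbb R^d$ be continuous, and let $p\in X$ satisfy $Ap=0$. The following are equivalent:*

(i) *there is a differentiable convex function $f$ on $\mathbb R^d$, with unique minimizer $p$, such that $\langle\nabla f(x),Ax\rangle>0$ on $X\setminus\{p\}$;*

(ii) *for every compact convex set $K$ with $p\in K\subset X$ and $K\ne\{p\}$, there is $w\in\mathbb R^d$ such that $\langle w,Ax\rangle>0$ at every maximizer $x$ of $\langle w,\cdot\rangle$ on $K$;*

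(iii) *there is an admissible $C^\infty$ function $f$ with $f\ge0=f(p)$ and $\langle\nabla f(x),Ax\rangle\ge f(x)$ on $X$.*

*Proof.* Clearly (iii) implies (i). Assume (i), let $x_0$ maximize $f$ on $K$, and put $w=\nabla f(x_0)$. If $x$ maximizes $\langle w,\cdot\rangle$ on $K$, then

$$f(x_0)\ge f(x)\ge f(x_0)+\langle w,x-x_0\rangle\ge f(x_0).$$

Hence $x\ne p$ and $\nabla f(x)=w$. This proves (ii).

Assume (ii). For $\tau\in(0,1/2]$, let $K_\tau$ be the set given by Lemma 7 for the mapping $I-\tau A$, with $Z=\{p\}$ and all $X_n=X$. We claim that $K_\tau\to\{p\}$ in the Hausdorff metric as $\tau\to0$.

By Blaschke's selection theorem, it suffices to consider a limit $K$ along a sequence of values $\tau\to0$. By (13), $p\in K\subset X$. For any $w$, (13) and $Ap=0$ give points $x_\tau\in K_\tau\cap X$ with

$$\langle w,x_\tau-\tau Ax_\tau\rangle\ge\max_{K_\tau}\langle w,\cdot\rangle\ge\langle w,x_\tau\rangle.$$

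A cluster point $x$ of these points maximizes $\langle w,\cdot\rangle$ on $K$ and satisfies $\langle w,Ax\rangle\le0$. Since $w$ is arbitrary, (ii) forces $K=\{p\}$.

Lemma 7 now gives $\tau_k\in(0,1/2]$ and $V_k\in\mathcal S_+$ such that $V_k(p)\le0$, $V_k(x)>0$ for $\|x-p\|\ge1/k$, and

$$V_k(x-\tau_kAx)\le\tfrac12V_k(x)^+\qquad\text{on }X.$$

Put $g_k=\theta(V_k)$. By convexity and (8),

$$\tau_k\langle\nabla g_k(x),Ax\rangle\ge g_k(x)-g_k(x-\tau_kAx)\ge\tfrac12g_k(x).$$

Thus $\langle\nabla g_k(x),Ax\rangle\ge g_k(x)$ on $X$. Let $f=\sum_kc_kg_k$ be given by Lemma 4 with all $P_k=0$. Every bounded sequence satisfying (10) converges to $p$, so $f\in\mathcal S_+$, and (iii) follows. □

*4.2. Projections for Feasibility Problems.* To treat a feasibility problem by the scheme (4), one needs retractions onto the constraint sets that are right Bregman strongly nonexpansive. For manifolds without boundary, we can describe all the continuous ones.

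**Theorem 17.** *Let $R$ be a continuous retraction of $\mathbb R^d$ onto a topological manifold without boundary. Then $R$ is right Bregman strongly nonexpansive for some admissible function if and only if its fibers are the cosets of one linear subspace. For a retraction onto a linear subspace, this holds if and only if $R$ is linear.*

*Proof.* If such a function exists, Theorem 13 shows that each coset of $N$ contains exactly one fixed point. Since $Rx$ is a fixed point in $x+N$, the fibers are these cosets.

Conversely, suppose that the fibers are the cosets of a subspace. That subspace is then $N$. The set $R(\Sigma_\rho)=R(B_\rho)$ is bounded, so (B) holds. Since $R$ is constant on each coset, Mann sequences in a coset converge, and Theorem 13 applies.

Finally, a retraction onto a linear subspace whose fibers are the cosets of $N$ is the linear projection along $N$. □

*Remark 18.* The left and right classes are incomparable, even when the function may be changed. The left Bregman projection onto the diagonal of $\mathbb R^2$ for $s^4+t^4$ sends $(s,t)$ to $(c,c)$, where $2c^3=s^3+t^3$. It is nonlinear, so it belongs to the right class for no admissible function. On the other hand, $(s,t)\mapsto(s,\gamma(s))$ belongs to the right class for every continuous $\gamma$. Unless $\gamma$ is affine, its fixed point set is not convex, so it belongs to no left class.

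*4.3. Contractive and Order Preserving Mappings.* Several classes defined without reference to Bregman distances turn out to lie in the right class.

**Corollary 19.** *Let $C$ be a nonempty, bounded, closed, and convex subset of a superreflexive Banach space, equipped with any equivalent norm. In each of the following cases, $T:C\to C$ is right Bregman strongly nonexpansive for some admissible function:*

(i) *$T$ is compact, satisfies (6), and $\|Tx-Ty\|<\|x-y\|$ for distinct $x,y$ in the same slice;*

(ii) *$C=[a,b]$ is a box in $\mathbb R^d$, and $T$ is continuous, order preserving, and has only one fixed point;*

(iii) *$T$ belongs to a certain residual subset of the space of nonexpansive self-mappings of $C$, with the uniform metric.*

*Proof.* In case (i), a recurrent subset $K$ of a slice with more than one point would satisfy $\operatorname{diam}K\le\operatorname{diam}T(K)<\operatorname{diam}K$. In case (ii), every recurrent set lies in $[T^na,T^nb]$ for all $n$, and both endpoints converge monotonically to the fixed point. Theorem 9 applies in both cases.

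Reich and Zaslavski [25] proved that a residual set of nonexpansive mappings satisfy $\|Tx-Ty\|\le\phi(\|x-y\|)\|x-y\|$, where $\phi$ is nonincreasing, depends on $T$, and is less than $1$ at positive arguments. For such a mapping and every $\varepsilon>0$,

$$\operatorname{diam}C_{n+1}\le\max\{\varepsilon,\ \phi(\varepsilon)\operatorname{diam}C_n\}.$$

Hence $\operatorname{diam}C_n\to0$, and Theorem 12 gives (iii). □

*Remark 20.* The results of [5, 6, 8] start from a given function $f$ and deduce convergence. Theorems 9, 12, and 13 construct $f$ from the behavior of the iterations. Two cases are not covered. One is that of general mappings whose fixed point set has a boundary, such as the metric projection onto a Euclidean ball. The other is that of noncompact mappings in infinite dimensions beyond Theorem 12, where Picard sequences may converge only weakly.

## References

[1] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.

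[2] D. Butnariu and E. Resmerita, "Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces," *Abstract and Applied Analysis*, vol. 2006, Article ID 84919, 2006.

[3] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, "Uniformly convex functions on Banach spaces," *Proceedings of the American Mathematical Society*, vol. 137, pp. 1081–1091, 2009.

[4] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[5] V. Martín-Márquez, S. Reich, and S. Sabach, "Right Bregman nonexpansive operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 5448–5465, 2012.

[6] V. Martín-Márquez, S. Reich, and S. Sabach, "Bregman strongly nonexpansive operators in reflexive Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 400, pp. 597–614, 2013.

[7] S. Reich and S. Sabach, "Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces," *Nonlinear Analysis*, vol. 73, pp. 122–135, 2010.

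[8] H. Zegeye and N. Shahzad, "Convergence theorems for right Bregman strongly nonexpansive mappings in reflexive Banach spaces," *Abstract and Applied Analysis*, vol. 2014, Article ID 584395, 2014.

[9] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[10] P. L. Combettes and T. Pennanen, "Generalized Mann iterates for constructing fixed points in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 275, pp. 521–536, 2002.

[11] C. Bessaga, "On the converse of the Banach fixed-point principle," *Colloquium Mathematicum*, vol. 7, pp. 41–43, 1959.

[12] P. R. Meyers, "A converse to Banach's contraction theorem," *Journal of Research of the National Bureau of Standards*, vol. 71B, pp. 73–76, 1967.

[13] C. M. Kellett, "Classical converse theorems in Lyapunov's second method," *Discrete and Continuous Dynamical Systems B*, vol. 20, pp. 2333–2360, 2015.

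[14] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, pp. 59–64, 1989.

[15] A. A. Ahmadi and R. M. Jungers, "SOS-convex Lyapunov functions and stability of difference inclusions," arXiv:1803.02070, 2018.

[16] W. Jongeneel and R. Schwan, "On continuation and convex Lyapunov functions," *IEEE Transactions on Automatic Control*, vol. 69, 2024.

[17] M. K. Richter and K.-C. Wong, "Concave utility on finite sets," *Journal of Economic Theory*, vol. 115, pp. 341–357, 2004.

[18] T. Kalandrakis, "Rationalizable voting," *Theoretical Economics*, vol. 5, pp. 93–125, 2010.

[19] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[20] B. N. Sadovskii, "Limit-compact and condensing operators," *Russian Mathematical Surveys*, vol. 27, pp. 85–155, 1972.

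[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[22] D. Azagra, "Global and fine approximation of convex functions," *Proceedings of the London Mathematical Society*, vol. 107, pp. 799–824, 2013.

[23] D. Sullivan, "Combinatorial invariants of analytic spaces," in *Proceedings of Liverpool Singularities Symposium I*, vol. 192 of *Lecture Notes in Mathematics*, pp. 165–168, Springer, 1971.

[24] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[25] S. Reich and A. J. Zaslavski, "Almost all nonexpansive mappings are contractive," *Comptes Rendus Mathématiques de l'Académie des Sciences, La Société Royale du Canada*, vol. 22, pp. 118–124, 2000.
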